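\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=2.5cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp moduli from the slope of a monotone operator]{Sharp moduli from the slope of a monotone operator and lower bounds for Moudafi's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pischke's quantitative analysis of Moudafi's algorithm for zeros of a difference $T-S$ of maximally monotone operators assumes that $T$ is uniformly continuous in a Hausdorff-like sense. We show that uniform continuity of the slope $x\mapsto\norm{T^\circ x}$ suffices, where $T^\circ$ is the selection of least norm, and we determine the cost of this weakening for H\"older slopes. If the slope is $L$-Lipschitz, then
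\[
\norm{T^\circ x-T^\circ y}^3\leq 48L\max\{\norm{T^\circ x},\norm{T^\circ y}\}^2\norm{x-y},
\]
and a norm-preserving monotone map of the plane shows that the exponent and the constant are optimal. For $p$-cyclically monotone operators with $\alpha$-H\"older slope, we find the optimal modulus up to a factor depending only on $\alpha$. Under Moudafi's conditions, this gives matching upper and lower bounds on the accuracy of the iterates. For everywhere defined $T$ in finite dimension and nonincreasing regularization parameters, continuity of the slope is also necessary for the iterates to become approximate solutions in Pischke's sense for every $S$.
\end{abstract}
\maketitle

\section{Introduction}
Let $T,S$ be maximally monotone operators on a real Hilbert space $X$. To find a point of
\[
\Gamma:=\{x\in X\mid Tx\cap Sx\neq\emptyset\},
\]
Moudafi \cite{Mou} proposed the iteration
\[
x_{n+1}=J^S_{\mu_n}(x_n+\mu_nT_{\lambda_n}x_n)
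\]
with parameters $\lambda_n,\mu_n>0$. Here $J^S_\mu=(Id+\mu S)^{-1}$ is the resolvent and $T_\lambda=(Id-J^T_\lambda)/\lambda$ is the Yosida approximation. We call such a sequence, with $x_0\in\dom S$, a \emph{run}. If both operators are subdifferentials, then $\Gamma$ is the set of critical points of a difference of convex functions.

\begin{theorem}[\cite{Mou}]\label{thm:Mou}
Suppose that $\dim X<\infty$, $\Gamma\neq\emptyset$, $\dom S\subseteq\dom T$ and that $T$ maps bounded sets to bounded sets. Then a run has a limit in $\Gamma$ whenever
\begin{enumerate}
\item[(M1)] $\lambda_n\to0$,
\item[(M2)] $\sum_n\mu_n/\lambda_n<\infty$,
\item[(M3)] $\norm{x_n-x_{n+1}}/\mu_n\to0$.
\end{enumerate}
\end{theorem}

Pischke \cite{Pis} made this theorem quantitative by methods of proof mining, building on the work of Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN}. Write $T^\circ x$ for the element of least norm in $Tx$. He introduced sets $\Gamma_k$ of approximate solutions of $T^\circ x\in Sx$ (see Definition \ref{def:Gamma}) and gave a rate of metastability, which bounds the waiting time for a long stretch of the run that is almost constant and lies in $\Gamma_k$. His bounds depend on a datum without a counterpart in Theorem \ref{thm:Mou}. This is a Hausdorff-like modulus of uniform continuity in the style of \cite{KP}, that is, a function $\varpi$ such that for all $k\in\mathbb{N}$ and $x,y\in X$
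\[
\norm{x-y}\leq\frac1{\varpi(k)+1}\ \rightarrow\ \forall u\in Tx\,\exists v\in Ty\left(\norm{u-v}\leq\frac1{k+1}\right).
\]
We ask how far this assumption can be weakened, and at what cost.

Any such $\varpi$ is a modulus of uniform continuity for the \emph{slope} $s(x):=\norm{T^\circ x}$. Uniform continuity of $s$ on $\dom T$ is a strictly weaker requirement. For example, the existence of $\varpi$ forces $\dom T=X$, while the sum of the identity and the normal cone of the unit ball has the Lipschitz slope $s(x)=\norm{x}$. The question is thus how much regularity the vector $T^\circ x$ inherits from its length.

For gradients, this question has been studied before. Differentiable solutions of $\norm{\nabla f}=1$ are locally $C^{1,1}$ (see \cite{CC,Ign}, and \cite{LT} for versions in Banach spaces). The exponent $\alpha/2$ is familiar from problems involving eikonal-type equations with $\alpha$-H\"older data \cite{ASW}. Closest to our setting, Boulmezaoud, Daniilidis and L\^e \cite[Section 3]{BDL} show that a continuous convex function on a Hilbert space with continuous slope is $C^1$, and that already in the plane its gradient need not inherit the H\"older exponent of the slope. A general monotone operator has no potential, and the answer turns out to be different.

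In this paper, we first show that a Lipschitz slope makes $T^\circ$ H\"older continuous with exponent $1/3$ on bounded sets, and we find the best constant in this estimate (Theorem \ref{thm:48}). Sharpness is witnessed by a monotone map of the plane that has the same slope as the identity. We then interpolate between monotone operators and subdifferentials. If $T$ is $p$-cyclically monotone and its slope is $\alpha$-H\"older, then after normalization the worst possible oscillation of $T^\circ$ at distance $\delta\leq1$ is
\[
\max\left\{\delta^{\alpha/2},\ \left(\delta^\alpha/p^2\right)^{1/(2+\alpha)}\right\}
\]
up to a factor depending only on $\alpha$ (Theorem \ref{thm:cyc}). So no finite order of cyclic monotonicity improves the exponent $\alpha/(2+\alpha)$. We do not claim the exponent $\alpha/2$ for gradients as new. The new part is the case of finite $p$, together with the dependence on $p$. The upper bounds hold for arbitrary domains in any Hilbert space, and the examples are single-valued maps defined on all of $\mathbb{R}^2$.

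We then return to the algorithm. A modulus for the slope can replace $\varpi$ in Pischke's rate of metastability (Theorem \ref{thm:moduli}). Put $t_n:=\sum_{i\geq n}\mu_i$. Under (M1)--(M3) and for a Lipschitz slope, $x_n$ is an approximate solution of accuracy $o(t_n^{1/3})$, and no better order holds for any admissible choice of parameters. We also find the worst-case order for every $p$ and $\alpha$ (Theorem \ref{thm:rates}). These lower bounds refer to the regularity of the slope; they make no assertion about the best dependence on $\varpi$. Finally, if $\dom T=X$ is finite dimensional and $(\lambda_n)$ is nonincreasing, then continuity of the slope cannot be dispensed with for any single operator $T$ (Theorem \ref{thm:nec}).

\section{Slopes, cyclic monotonicity and moduli of uniform continuity}
Throughout, $T$ is maximally monotone and $J_\lambda:=J^T_\lambda$. We use the following standard facts (see \cite{BC,Bre}). Resolvents are everywhere defined and nonexpansive. The map $T_\lambda$ is monotone and $\lambda^{-1}$-Lipschitz, and $T_\lambda x\in TJ_\lambda x$. For $x\in\dom T$, we have
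\begin{equation}\label{eq:chain}
s(J_\lambda x)\leq\norm{T_\lambda x}\leq s(x),
\end{equation}
and $T_\lambda x\to T^\circ x$ as $\lambda\to0$. The closure of $\dom T$ is convex, $T$ is locally bounded on the interior of its domain, and the graph of $T$ is sequentially closed in the strong-weak topology. A continuous monotone map $X\to X$ is maximally monotone.

\begin{definition}
Let $\alpha\in(0,1]$ and $L>0$. The slope of $T$ is \emph{$(\alpha,L)$-H\"older} if $|s(x)-s(y)|\leq L\norm{x-y}^\alpha$ for all $x,y\in\dom T$.
\end{definition}

We start from a classical inequality for the Yosida approximation (cf.\ the proof of \cite[Proposition 2.6]{Bre}).

\begin{lemma}\label{lem:basic}
Let $x,y\in\dom T$, let $M>0$ with $M\geq s(x),s(y)$, and let $\lambda>0$ and $\eta\geq0$.
\begin{enumerate}
\item If $s(x)-s(x')\leq\eta$ for all $x'\in\dom T$ with $\norm{x-x'}\leq M\lambda$, then $\norm{T^\circ x-T_\lambda x}\leq\sqrt{2M\eta}$.
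\item If this assumption holds at both $x$ and $y$, then $\norm{T^\circ x-T^\circ y}\leq2\sqrt{2M\eta}+\norm{x-y}/\lambda$.
\item If the slope is $(\alpha,L)$-H\"older, then $\norm{T^\circ x-T^\circ y}\leq4M(L\norm{x-y}^\alpha/M)^{1/(2+\alpha)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity between $x$ and $J_\lambda x$ gives $\ip{T^\circ x}{T_\lambda x}\geq\norm{T_\lambda x}^2$. As $\norm{x-J_\lambda x}\leq M\lambda$, we get from \eqref{eq:chain} that
\[
\norm{T^\circ x-T_\lambda x}^2\leq s(x)^2-\norm{T_\lambda x}^2\leq s(x)^2-s(J_\lambda x)^2\leq2M\eta.
\]
This is (1), and (2) follows since $T_\lambda$ is $\lambda^{-1}$-Lipschitz. For (3), let $x\neq y$, put $\eps:=(L\norm{x-y}^\alpha/M)^{1/(2+\alpha)}$, and apply (2) with $\lambda:=\norm{x-y}/(M\eps)$ and $\eta:=L(M\lambda)^\alpha=M\eps^2$.
\end{proof}

Suppose that $s$ is uniformly continuous on bounded subsets of $\dom T$. Then $T^\circ$ is bounded along every Cauchy sequence in $\dom T$. By the closedness of the graph, $\dom T$ is closed, and hence convex. Moreover, Lemma \ref{lem:basic} shows that for $y_n,y\in\dom T$ and $\tau_n>0$
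\begin{equation}\label{eq:cont}
y_n\to y\text{ and }\tau_n\to0\quad\text{imply}\quad T^\circ y_n\to T^\circ y\text{ and }T_{\tau_n}y_n\to T^\circ y.
\end{equation}

\subsection{Lipschitz slopes}
For $\alpha=1$, Lemma \ref{lem:basic} gives the exponent $1/3$. Our first example shows that no more can be expected. It is built from Minty's correspondence between monotone and nonexpansive maps \cite{Min}. We identify $\mathbb{R}^2$ with $\mathbb{C}$.

\begin{lemma}\label{lem:planar}
There is a continuous monotone map $T:\mathbb{C}\to\mathbb{C}$ with $|Tz|=|z|$ for all $z$ such that
\[
T(re^{i\vartheta})=re^{i\varphi(\vartheta)}\qquad\text{for $r>0$ and small $|\vartheta|$},
\]
where $\varphi$ is odd and $\varphi(\vartheta)^3/\vartheta\to12$ as $\vartheta\to0$.
\end{lemma}
\begin{proof}
Let $k(\sigma):=\tanh(\arcsin(\sin\sigma))$. This function is continuous and $2\pi$-periodic, and $|k'|=1-k^2$ outside $\pi/2+\pi\mathbb{Z}$. Define
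\[
N(re^{i\sigma}):=ik(\sigma)re^{i\sigma}.
\]
The map $N$ is continuous, and it is smooth off the imaginary axis. In the orthonormal frame $(e^{i\sigma},ie^{i\sigma})$, its derivative is
\[
\begin{pmatrix}0&-k\\k&k'\end{pmatrix}.
\]
The determinant is $k^2$ and the squares of the entries sum to $1+k^4$, so the singular values are $1$ and $k^2$. Hence $N$ is nonexpansive.

For $q=re^{i\sigma}$, we have $q\mp Nq=(1\mp ik(\sigma))q$. These two points have the same absolute value, and their arguments are
\[
\vartheta=\sigma-\arctan k(\sigma)\quad\text{and}\quad\varphi=\sigma+\arctan k(\sigma).
\]
Outside a discrete set, $d\vartheta/d\sigma\geq2k^2/(1+k^2)>0$. So the positively homogeneous map $Id-N$ is a homeomorphism of $\mathbb{C}$. Then $T:=(Id+N)(Id-N)^{-1}$ is continuous and preserves absolute values. It is monotone because
\[
\ip{(q-Nq)-(q'-Nq')}{(q+Nq)-(q'+Nq')}=|q-q'|^2-|Nq-Nq'|^2\geq0.
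\]
Finally, $\vartheta$ and $\varphi$ are odd in $\sigma$, with $\vartheta=\frac23\sigma^3+O(\sigma^5)$ and $\varphi=2\sigma+O(\sigma^3)$.
\end{proof}

This example is extremal among all maximally monotone operators. To prove it, we join two points of the graph by a curve in the graph which imitates the example, and integrate the monotonicity inequality along that curve.

\begin{theorem}\label{thm:48}
Let $T$ be maximally monotone on a Hilbert space, and let its slope be $L$-Lipschitz on $\dom T$, where $L>0$. Then for all $x,y\in\dom T$
\[
\norm{T^\circ x-T^\circ y}^3\leq48L\max\{s(x),s(y)\}^2\norm{x-y}.
\]
For the map of Lemma \ref{lem:planar}, where $L=1$, the constant $48$ cannot be lowered. In particular, that map is not locally H\"older continuous with any exponent above $1/3$.
\end{theorem}
\begin{proof}
We may assume that $T^\circ x\neq T^\circ y$, so that $M:=\max\{s(x),s(y)\}>0$. Passing to the operator $M^{-1}T((M/L)\,\cdot\,)$, we may also assume that $L=M=1$. Put
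\[
\delta:=\norm{x-y},\qquad e:=\tfrac12(T^\circ y-T^\circ x),\qquad b:=\norm{e},\qquad\kappa:=b^2/4.
\]
For $t\in[-1,1]$, define
\[
\ell(t):=\tfrac{1-t}2x+\tfrac{1+t}2y,\qquad\hat w(t):=\tfrac{1-t}2T^\circ x+\tfrac{1+t}2T^\circ y,\qquad\hat z(t):=\ell(t)-\kappa(1-t^2)\hat w(t/3).
\]
Then $\hat w'=e$, $\hat z''=2\kappa\hat w$ and
\begin{equation}\label{eq:what}
\norm{\hat w(t)}^2=\tfrac{1-t}2s(x)^2+\tfrac{1+t}2s(y)^2-(1-t^2)b^2.
\end{equation}
In particular, $\norm{\hat w(t/3)}^2\leq1-\frac89b^2$. Now let
\[
z:=J_\kappa(\hat z+\kappa\hat w),\qquad w:=T_\kappa(\hat z+\kappa\hat w),\qquad d:=w-\hat w.
\]
These curves are Lipschitz, $w(t)\in Tz(t)$ and $z=\hat z-\kappa d$. For $t=\pm1$, the pair $(\hat z,\hat w)$ already lies in the graph of $T$, so $d(\pm1)=0$.

By monotonicity, $\ip{z'}{w'}\geq0$ almost everywhere. Integrating by parts, we obtain
\[
0\leq\int_{-1}^1\ip{\hat z'-\kappa d'}{e+d'}\,dt=\ip{y-x}{e}-\kappa\int_{-1}^1\left(2\ip{\hat w}{d}+\norm{d'}^2\right)dt.
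\]
We have $2\ip{\hat w}{d}=\norm{w}^2-\norm{\hat w}^2-\norm{d}^2$, and Poincar\'e's inequality gives $\int\norm{d'}^2\geq\frac{\pi^2}4\int\norm{d}^2\geq2\int\norm{d}^2$. Therefore
\begin{equation}\label{eq:int}
\delta b\geq\kappa\int_{-1}^1\left(\norm{w}^2-\norm{\hat w}^2+\norm{d}^2\right)dt.
\end{equation}

The assumption on the slope yields
\[
\norm{w}^2\geq s(z)^2\geq s(x)^2+2s(x)(s(z)-s(x))\geq s(x)^2-2\norm{\hat z-x}-2\kappa\norm{d},
\]
and likewise with $y$ in place of $x$. Averaging the two bounds and using \eqref{eq:what}, we get
\[
\norm{w}^2-\norm{\hat w}^2\geq(1-t^2)b^2-2r-2\kappa\norm{d},\qquad\text{where }r:=\tfrac{1-t}2\norm{\hat z-x}+\tfrac{1+t}2\norm{\hat z-y}.
\]
By convexity of the square,
\[
r^2\leq\norm{\hat z-\ell}^2+\tfrac{1-t^2}4\delta^2\leq\kappa^2(1-t^2)^2\left(1-\tfrac89b^2\right)+\tfrac{1-t^2}4\delta^2.
\]
For $|t|<1$, the inequality $2r\leq R+r^2/R$ with $R:=\kappa(1-t^2)$ therefore gives
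\[
2r\leq\kappa(1-t^2)\left(2-\tfrac89b^2\right)+\frac{\delta^2}{4\kappa}.
\]
We insert these estimates into \eqref{eq:int} and use $\norm{d}^2-2\kappa\norm{d}\geq-\kappa^2$. The result is
\[
\delta b+\frac{\delta^2}2\geq\frac{4\kappa}3\left(b^2-2\kappa+\frac89\kappa b^2\right)-2\kappa^3=\frac{b^4}6+\frac{37}{864}b^6.
\]
The left side increases with $\delta$, and at $\delta=b^3/6$ it is only $\frac{b^4}6+\frac{12}{864}b^6$. Hence $\delta\geq b^3/6$, which says that $(2b)^3\leq48\delta$.

For the map of Lemma \ref{lem:planar}, take $x=e^{i\vartheta}$ and $y=e^{-i\vartheta}$. Then $s(x)=s(y)=1$ and
\[
\frac{|Tx-Ty|^3}{|x-y|}=\frac{(2\sin\varphi(\vartheta))^3}{2\sin\vartheta}\to48\qquad(\vartheta\downarrow0).\qedhere
\]
\end{proof}

\subsection{H\"older slopes and cyclic monotonicity}
\begin{definition}[see \cite{BC}]
For an integer $p\geq2$, the operator $T$ is \emph{$p$-cyclically monotone} if
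\[
\sum_{j=1}^p\ip{u_j}{y_{j+1}-y_j}\leq0\qquad\text{whenever $u_j\in Ty_j$ and $y_{p+1}=y_1$}.
\]
It is \emph{$\infty$-cyclically monotone} if this holds for every $p$.
\end{definition}

The case $p=2$ is monotonicity. By Rockafellar's theorem \cite{Roc}, the maximally monotone operators with $p=\infty$ are the subdifferentials of proper lower semicontinuous convex functions. Since points may be repeated, the condition for $p$ covers all shorter cycles. We put
\[
\Omega_{p,\alpha}(u):=\max\left\{u^{1/2},\ (u/p^2)^{1/(2+\alpha)}\right\},
\]
where the second term is $0$ for $p=\infty$. Again, we begin with the examples.

\begin{lemma}\label{lem:cycex}
Let $2\leq p\leq\infty$ and $\alpha,\delta\in(0,1]$. There is a Lipschitz, $p$-cyclically monotone map $T:\mathbb{R}^2\to\mathbb{R}^2$ with $(\alpha,1)$-H\"older slope such that $T0=(\frac12,0)$ and, for all $x=(\xi,\zeta)\in[0,\delta]^2$,
\[
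\norm{Tx}\leq1,\qquad(Tx)_1\leq\frac12,\qquad(Tx)_2\geq\frac\alpha{12}\,\Omega_{p,\alpha}(\delta^\alpha)\,\frac\zeta\delta.
\]
\end{lemma}
\begin{proof}
Let $P$ be the projection of $\mathbb{R}$ onto $[-1,1]$. If $\Omega_{p,\alpha}(\delta^\alpha)=\delta^{\alpha/2}$, take $Tx:=\frac12(1,\delta^{\alpha/2}P(\zeta/\delta))$. This is the gradient of a convex function. Its slope satisfies
\[
|s(x)-s(x')|\leq\delta^\alpha\min\{1,\norm{x-x'}/\delta\}\leq\norm{x-x'}^\alpha,
\]
and the other claims are clear.

Otherwise $p$ is finite, and we put $\eps:=\frac\alpha3(\delta^\alpha/p^2)^{1/(2+\alpha)}=\frac\alpha3\Omega_{p,\alpha}(\delta^\alpha)\leq\frac13$. Write $x=(\delta a/\eps,\delta b)$ and define
\[
R:=1+|a|,\qquad W:=1+\max\{-a,0\},\qquad\beta:=P(b/R),\qquad g:=\eps^2\left(2p^2\log W+\tfrac12\beta^2\right).
\]
Let $Fx:=(1-g,\eps\beta)$ and $T:=\frac12F$. This map is Lipschitz and $T0=(\frac12,0)$. On $[0,\delta]^2$, we have $W=1$, $\beta\geq b/2$ and $\norm{Fx}^2=1+\eps^4\beta^4/4$, which gives the three displayed inequalities.

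\emph{Cyclic monotonicity.} Consider a cycle of $p$ points, indexed modulo $p$, and write $\Delta f_j:=f_{j+1}-f_j$. The cyclic sum for $F$ equals $\eps\delta(2p^2\Sigma_1+\Sigma_2)$, where
\[
\Sigma_1:=-\sum_j\log W_j\,\Delta a_j,\qquad\Sigma_2:=\sum_j\left(\beta_j\Delta b_j-\tfrac12\beta_j^2\Delta a_j\right).
\]
Put $U_j:=\sqrt{W_j}$, $E:=(\sum_j(\Delta U_j)^2)^{1/2}$ and $G:=(\sum_jU_{j+1}^2(\Delta\beta_j)^2)^{1/2}$. If $\log W_j\neq0$, then $a_j<0$ and so $-\Delta a_j\leq\Delta W_j$. Summation by parts and $\log v\geq1-1/v$ now give
\[
\Sigma_1\leq\sum_j\log W_j\,\Delta W_j=-2\sum_jU_{j+1}^2\log\frac{U_{j+1}}{U_j}\leq-2\sum_jU_{j+1}\Delta U_j=-E^2.
\]
Since $P$ is a projection, $(b_{j+1}-R_{j+1}\beta_{j+1})\Delta\beta_j\geq0$. Summing by parts again, and using $R\geq W$ and $R-a=2W-1$, we find
\begin{align*}
\Sigma_2&\leq-\sum_jR_{j+1}\beta_{j+1}\Delta\beta_j+\frac12\sum_ja_{j+1}\Delta(\beta^2)_j\\
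&=-\frac12\sum_jR_{j+1}(\Delta\beta_j)^2-\frac12\sum_j(R_{j+1}-a_{j+1})\Delta(\beta^2)_j\\
&\leq-\frac12G^2-\sum_j(U_{j+1}^2-U_*^2)\Delta(\beta^2)_j,
\end{align*}
where $U_*:=\min_jU_j$. Constants could be added in the last sum because $\sum_j\Delta(\beta^2)_j=0$. Now $U_{j+1}-U_*\leq\frac12\sum_i|\Delta U_i|\leq\frac12\sqrt pE$, so $0\leq U_{j+1}^2-U_*^2\leq\sqrt pEU_{j+1}$. Also $|\Delta(\beta^2)_j|\leq2|\Delta\beta_j|$. By Cauchy--Schwarz, the last sum has absolute value at most $2pEG$. Hence
\[
2p^2\Sigma_1+\Sigma_2\leq-2p^2E^2-\tfrac12G^2+2pEG=-\tfrac12(2pE-G)^2\leq0.
\]

\emph{The slope.} Let $\nu:=2p^2\eps^2$, so that $0\leq g\leq\nu(1+\log R)\leq\nu R^\alpha/\alpha$. Regard $\norm{F}$ as a function of $\log W$ and $\beta$. It is $\nu$-Lipschitz in $\log W$. For $\beta\neq0$, its derivative in $\beta$ is $g\eps^2\beta/\norm{F}$, which has absolute value at most $\eps g$.

Given $x,x'$, put $r:=\eps\norm{x-x'}/\delta$, so that $|a-a'|\leq r$ and $\eps|b-b'|\leq r$. Moving from $b$ to $b'$ with $a$ fixed changes $\norm{F}$ by at most
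\[
\frac{\nu R^\alpha}\alpha\min\{2\eps,r/R\}\leq\frac{\nu r^\alpha}\alpha.
\]
With $b$ fixed, the derivatives of $\log W$ and $\beta$ in $a$ are at most $1/R$ in absolute value. So that of $\norm{F}$ is at most $(2\nu/\alpha)R^{\alpha-1}\leq(2\nu/\alpha)|a|^{\alpha-1}$ almost everywhere. Moving from $a$ to $a'$ therefore changes $\norm{F}$ by at most $4\nu r^\alpha/\alpha^2$. Altogether,
\[
|s(x)-s(x')|\leq\frac{5\nu r^\alpha}{2\alpha^2}=\frac{5p^2\eps^{2+\alpha}}{\alpha^2\delta^\alpha}\norm{x-x'}^\alpha\leq\frac59\norm{x-x'}^\alpha.\qedhere
\]
\end{proof}

For the upper bound, let $p$ be finite and let $T$ be $p$-cyclically monotone with $(\alpha,L)$-H\"older slope. Put $\gamma:=\alpha/(2+\alpha)$ and
\[
\Psi(M,\delta):=M\,\Omega_{p,\alpha}(L\delta^\alpha/M)=\max\left\{(ML\delta^\alpha)^{1/2},\ (M^{1+\alpha}L\delta^\alpha/p^2)^{1/(2+\alpha)}\right\}.
\]
This function increases in both arguments and satisfies $\Psi(2M,\delta)\leq2\Psi(M,\delta)$. Further,
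\begin{equation}\label{eq:scal}
\Psi(M,a\delta)\leq a^\gamma\Psi(M,\delta)\ \text{ for }0\leq a\leq1,\qquad\Psi(M,a\delta)\leq a^{1/2}\Psi(M,\delta)\ \text{ for }a\geq1.
\end{equation}
Let $A\geq0$ be the least constant such that
\begin{equation}\label{eq:A}
\norm{T^\circ x-T^\circ y}\leq A\,\Psi(M,\norm{x-y})
\end{equation}
for all $x,y\in\dom T$ and $M>0$ with $M\geq s(x),s(y)$. By Lemma \ref{lem:basic}(3), $A\leq4p$. Our task is to bound $A$ independently of $p$.

The next lemma compares a path of resolvent steps with its chord. This idea is standard in the regularity theory of extremal curves for eikonal-type equations (see e.g.\ \cite{CaCa}). Lacking a potential, we cut the region between path and chord into about $p$ cycles of length at most $p$. This lets us treat paths of about $p^2$ steps.

\begin{lemma}\label{lem:var}
Let $Q,K$ be positive integers with $4QK\leq p\leq8QK$ and put $N:=QK^2$. Let $\tau_1,\dots,\tau_N>0$ have sum $t$ and satisfy $\tau_i\leq2t/N$. Given $M>0$ and $z_0\in\dom T$ with $s(z_0)\leq M$, define
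\[
z_i:=J_{\tau_i}z_{i-1},\qquad w_i:=T_{\tau_i}z_{i-1},\qquad\bar w:=\frac{z_0-z_N}t,\qquad V:=\Big(\frac1t\sum_{i=1}^N\tau_i\norm{w_i-\bar w}^2\Big)^{1/2}.
\]
Then $V\leq B\,\Psi(M,tV)$, where $B:=\max\{28\sqrt Q,\,12A/Q\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:chain}, $s(z_i)\leq\norm{w_i}\leq s(z_{i-1})\leq M$. Since $z_{i-1}-z_i=\tau_iw_i$, the vector $\bar w$ is the weighted mean of the $w_i$. Thus $\norm{z_0-z_N}\leq Mt$ and
\[
tV^2=\sum_i\tau_i\left(\norm{w_i}^2-\norm{\bar w}^2\right)\leq tM^2.
\]
Abbreviate $\psi:=\Psi(M,tV)$ and $\eta:=L(tV)^\alpha$. If $\eta>M$, then $V\leq\sqrt{M\eta}\leq\psi$. So we may assume that $\eta\leq M$ and $V>0$.

The points $q_i:=z_0-(\tau_1+\dots+\tau_i)\bar w$ lie on the segment $[z_0,z_N]$, which is contained in the convex set $\dom T$. By Cauchy--Schwarz, $\norm{q_i-z_i}\leq tV$. Hence $s\leq s(z_i)+\eta\leq2M$ on $[z_i,q_i]$. With $m:=QK$, define
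\[
I_i^-:=\frac1m\sum_{j=0}^{m-1}\Big\langle T^\circ\big(z_i+\tfrac jm(q_i-z_i)\big),\,q_i-z_i\Big\rangle,
\]
and let $I_i^+$ be the same expression with $j$ running from $1$ to $m$. Then $I_0^\pm=I_N^\pm=0$, and \eqref{eq:A} with $2M$ in place of $M$ gives
\[
I_i^+-I_i^-=\frac1m\ip{T^\circ q_i-T^\circ z_i}{q_i-z_i}\leq\frac{2A}m\,tV\psi.
\]

Let $a\in\{0,m,\dots,(K-1)m\}$ and $b:=a+m$. Consider the cycle which goes from $z_a$ to $q_a$ in $m$ equal steps, along the $q_i$ to $q_b$, in $m$ equal steps to $z_b$, and back along the $z_i$ to $z_a$. It has $4m\leq p$ edges. On the edge from $z_i$ to $z_{i-1}$ we use $w_i\in Tz_i$, and on every other edge we use the value of $T^\circ$ at its initial point. Cyclic monotonicity yields
\[
I_a^--\sum_{i=a+1}^b\tau_i\ip{T^\circ q_{i-1}}{\bar w}-I_b^++\sum_{i=a+1}^b\tau_i\norm{w_i}^2\leq0.
\]
Adding these $K$ inequalities, we get
\begin{equation}\label{eq:ladder}
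\sum_{i=1}^N\tau_i\left(\norm{w_i}^2-\ip{T^\circ q_{i-1}}{\bar w}\right)\leq\frac{2A}Q\,tV\psi.
\end{equation}

On the other hand, $s(q_{i-1})^2\leq s(z_{i-1})^2+3M\eta$ and $\norm{w_i}\geq s(z_i)$. Therefore
\[
2\left(\norm{w_i}^2-\ip{T^\circ q_{i-1}}{\bar w}\right)\geq\norm{w_i}^2-\norm{\bar w}^2-3M\eta-\left(s(z_{i-1})^2-s(z_i)^2\right).
\]
The terms in the last bracket are nonnegative, and their sum is $s(z_0)^2-s(z_N)^2\leq2ML(Mt)^\alpha$. Together with \eqref{eq:ladder} and $\tau_i\leq2t/N$, this gives
\[
V^2\leq3M\eta+\frac{4M^{1+\alpha}Lt^\alpha}N+\frac{4A}QV\psi.
\]
One of the three terms is at least $V^2/3$. If it is the first, then $V\leq3\psi$. If it is the third, then $V\leq(12A/Q)\psi$. If it is the second, we multiply by $V^\alpha$ and use $N\geq p^2/(64Q)$. This gives $V^{2+\alpha}\leq768Q\psi^{2+\alpha}$, and so $V\leq28\sqrt Q\,\psi$.
\end{proof}

\begin{theorem}\label{thm:cyc}
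For each $\alpha\in(0,1]$ there is a constant $C_\alpha$ such that the following holds for all $2\leq p\leq\infty$ and $L,M>0$.
\begin{enumerate}
\item Let $T$ be a maximally monotone, $p$-cyclically monotone operator on a Hilbert space with $(\alpha,L)$-H\"older slope. Then for all $x,y\in\dom T$ with $s(x),s(y)\leq M$
\[
\norm{T^\circ x-T^\circ y}\leq C_\alpha M\,\Omega_{p,\alpha}(L\norm{x-y}^\alpha/M).
\]
\item For every $\delta>0$ with $L\delta^\alpha\leq M$, there are such an operator $T$, which is a Lipschitz map on $\mathbb{R}^2$, and points $x,y$ with $\norm{x-y}=\delta$, $s(x),s(y)\leq M$ and
\[
\norm{Tx-Ty}\geq\frac\alpha{12}M\,\Omega_{p,\alpha}(L\delta^\alpha/M).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $L=M=1$, part (2) is Lemma \ref{lem:cycex} with $x=0$ and $y=(0,\delta)$. The general case follows by passing to $MT((L/M)^{1/\alpha}\,\cdot\,)$.

In (1), it suffices to treat finite $p$, since we can then let $p\to\infty$. Put
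\[
D:=4+\frac6{1-2^{-\gamma}},\qquad Q:=\lceil24D\rceil.
\]
If $p<8Q$, then $A\leq32Q$. Otherwise, Lemma \ref{lem:var} applies with $K:=2\lfloor p/(8Q)\rfloor$, and $N$ is even.

Fix $x\neq y$ and $M$ as in \eqref{eq:A}. Put $\delta:=\norm{x-y}$, $\eps:=B\Psi(M,\delta)$ and $t_*:=\delta/\eps$. We claim that every path as in Lemma \ref{lem:var} satisfies
\begin{equation}\label{eq:decay}
V\leq r^\gamma\eps\qquad\text{if }t\leq rt_*\text{ and }r\leq1.
\end{equation}
Indeed, with $a:=V/\eps$, that lemma gives $a\Psi(M,\delta)\leq\Psi(M,ra\delta)$. If $a>1$, then \eqref{eq:scal} would give $a\leq a^{1/2}$. So $a\leq1$, and \eqref{eq:scal} gives $a\leq r^\gamma$.

Let $n\geq2$. Starting from $x$, perform $n$ consecutive blocks of resolvent steps, numbered $j=n,n-1,\dots,1$ in this order. Block $j$ consists of $N/2$ steps with parameter $2^{1-j}t_*/N$. Let $v_j(x)$ be the mean of the vectors $w_i$ in block $j$. Equivalently, $v_j(x)$ is the initial point of that block minus its final point, divided by $2^{-j}t_*$. Define $v_j(y)$ in the same way.

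Blocks $j+1$ and $j$ together form a path as in Lemma \ref{lem:var} with $t=\frac34\,2^{1-j}t_*$. The two blocks have weights $\frac13$ and $\frac23$ in it, so Jensen's inequality gives $V^2\geq\frac29\norm{v_j(x)-v_{j+1}(x)}^2$. By \eqref{eq:decay}, we have $\norm{v_j(x)-v_{j+1}(x)}\leq3\cdot2^{(1-j)\gamma}\eps$, and likewise for $y$. As resolvents are nonexpansive, $\norm{v_1(x)-v_1(y)}\leq4\delta/t_*=4\eps$. Summing up,
\[
\norm{v_n(x)-v_n(y)}\leq D\eps.
\]
Block $n$ stays within distance $2^{-n}Mt_*$ of its starting point, so $v_n(x)\to T^\circ x$ and $v_n(y)\to T^\circ y$ by \eqref{eq:cont}. Hence $\norm{T^\circ x-T^\circ y}\leq DB\Psi(M,\delta)$. The minimality of $A$ now gives
\[
A\leq DB\leq\max\{28D\sqrt Q,\,A/2\}.
\]
Since $A$ is finite, (1) holds with $C_\alpha:=\max\{32Q,\,28D\sqrt Q\}$.
\end{proof}

\section{Approximate solutions and rates of convergence}
We fix parameters satisfying (M1) and (M2). Then $t_n=\sum_{i\geq n}\mu_i$ is finite and tends to $0$. Let $C\geq1$ be an integer bound on $(\mu_n)$. We always assume that $\dom S\subseteq\dom T$. For a bounded run, let $X_0$ be the intersection of $\overline{\dom S}$ with a closed ball around $x_0$ whose radius is at least the diameter of the run. In all statements below $\dom T$ is closed, so that $X_0\subseteq\dom T$.

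Put $E_i(x,y):=\norm{x-J^S_{\mu_i}(x+\mu_iy)}$. This vanishes exactly when $y\in Sx$, and
\begin{equation}\label{eq:E}
|E_i(x,y)-E_i(x',y')|\leq2\norm{x-x'}+C\norm{y-y'}.
\end{equation}

\begin{definition}[\cite{Pis}]\label{def:Gamma}
The set $\Gamma_k$ consists of those $x\in X_0$ for which there is a \emph{witness} $y\in X$ with
\[
\big|\norm{y}-s(x)\big|\leq\frac1{k+1},\qquad\operatorname{dist}(y,Tx)\leq\frac1{k+1},\qquad E_i(x,y)\leq\frac1{k+1}\ \text{ for all }i\leq k.
\]
The \emph{residual} of $x$ is $F_1(x):=E_0(x,T^\circ x)$.
\end{definition}

We also write $\err(x):=\inf\{\frac1{k+1}\mid x\in\Gamma_k\}$, with $\inf\emptyset=\infty$. For single-valued $T$, a witness for $x\in\Gamma_k$ lies within $\frac1{k+1}$ of $Tx$, and so
\begin{equation}\label{eq:Ferr}
F_1(x)\leq(1+\mu_0)\err(x).
\end{equation}

\subsection{Moduli for Moudafi's algorithm}
The modulus $\varpi$ enters the rate of metastability in \cite[Theorem 2.12]{Pis} only through moduli of uniform closedness $\delta,\omega$ and a $\liminf$-bound $\Phi$ (Lemmas 2.6 and 2.11 there). We now obtain all three from the slope. Consequently, that theorem remains valid under the weaker assumption once these functions are substituted.

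\begin{theorem}\label{thm:moduli}
Let $\rho:\mathbb{N}\to\mathbb{N}$ be nondecreasing and such that $|s(x)-s(y)|\leq\frac1{k+1}$ for all $x,y\in\dom T$ with $\norm{x-y}\leq\frac1{\rho(k)+1}$. Let $(x_n)$ be a bounded run and let $M\geq1$ be an integer bound for $s$ on $X_0$. Put
\[
j_k:=8C(k+1),\qquad\Lambda_k:=M\left(\rho(2Mj_k^2-1)+1\right).
\]
\begin{enumerate}
\item Let $\delta(k):=8Mj_k^2-1$ and $\omega(k):=j_k\Lambda_k-1$. If $q\in\Gamma_{\delta(k)}$, $x\in X_0$ and $\norm{x-q}\leq\frac1{\omega(k)+1}$, then $x\in\Gamma_k$.
\item Let $\theta$ and $\phi$ be nondecreasing. Suppose that $\lambda_n\leq\frac1{k+1}$ for $n\geq\theta(k)$, and that for all $k,n$ some $N\in[n,\phi(k,n)]$ satisfies $\norm{x_N-x_{N+1}}/\mu_N<\frac1{k+1}$. Then for all $k,n$ some $N\in[n,\Phi(k,n)]$ satisfies $x_N\in\Gamma_k$, where
\[
\Phi(k,n):=\phi\left(j_k-1,\max\{\theta(\Lambda_k-1),n\}\right).
\]
\end{enumerate}
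\end{theorem}
\begin{proof}
Write $j:=j_k$. By Lemma \ref{lem:basic}(1), $\norm{T^\circ x-T_\lambda x}\leq1/j$ for all $x\in X_0$ and $\lambda\leq1/\Lambda_k$.

(1) Let $l:=8Mj^2$ and let $y$ be a witness for $q\in\Gamma_{l-1}$. There is $w\in Tq$ with $\norm{w-y}\leq1/l$, and so $\norm{w}\leq s(q)+2/l$. As $T^\circ q$ is the projection of $0$ onto the closed convex set $Tq$,
\[
\norm{w-T^\circ q}^2\leq\norm{w}^2-s(q)^2\leq8M/l=1/j^2.
\]
Thus $\norm{y-T^\circ q}\leq2/j$. Lemma \ref{lem:basic}(2) with $\lambda=1/\Lambda_k$ gives $\norm{T^\circ x-T^\circ q}\leq3/j$. For $i\leq k$, we conclude from \eqref{eq:E} that
\[
E_i(x,T^\circ x)\leq\frac1l+\frac2j+\frac{5C}j\leq\frac1{k+1}.
\]
So $T^\circ x$ is a witness for $x\in\Gamma_k$.

(2) Choose $N$ between $\max\{\theta(\Lambda_k-1),n\}$ and $\Phi(k,n)$ with $\norm{x_N-x_{N+1}}/\mu_N<1/j$. Lemma 2.10 of \cite{Pis}, which uses no continuity, states that for all $i$
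\[
E_i(x_N,T_{\lambda_N}x_N)\leq\left(\mu_N+|\mu_N-\mu_i|\right)\frac{\norm{x_N-x_{N+1}}}{\mu_N}.
\]
The right side is at most $2C/j$. Since $\lambda_N\leq1/\Lambda_k$, we get $E_i(x_N,T^\circ x_N)\leq3C/j$ from \eqref{eq:E}, and so $x_N\in\Gamma_k$.
\end{proof}

\begin{remark}
Our $\omega(k)$ has the form $O(k\,\rho(O(k^2)))$, whereas the main term of the corresponding modulus in \cite{Pis} is $\varpi(O(k^2))$. The extra factor $k$ cannot be removed. Take $T$ from Lemma \ref{lem:planar}, for which $\rho(k)=k$ is admissible. Let $S$ be the constant map $1$, and let $X_0$ contain the unit disc. The point $1$ lies in every $\Gamma_k$, while $F_1(e^{i\vartheta})=\mu_0|Te^{i\vartheta}-1|\sim\mu_0(12\vartheta)^{1/3}$ as $\vartheta\downarrow0$. By \eqref{eq:Ferr}, any $\omega$ with property (1) grows at least like $k^3$, whatever the choice of $\delta$.
\end{remark}

Under Moudafi's condition (M3), convergence of the run is immediate, and the accuracy of the iterates is controlled by the continuity of $T^\circ$.

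\begin{lemma}\label{lem:upper}
Let $s$ be uniformly continuous on bounded subsets of $\dom T$, and let $(x_n)$ be a run satisfying (M3). Then it has a limit $x^*\in\dom T$ with $\norm{x_n-x^*}\leq t_n\sup_{i\geq n}\norm{x_i-x_{i+1}}/\mu_i$. The numbers
\[
\eps_n:=2\norm{x_n-x^*}+C\norm{T^\circ x_n-T^\circ x^*}
\]
tend to $0$. We have $F_1(x_n)\leq\eps_n$, and $\err(x_n)\leq2\eps_n$ whenever $\eps_n\leq1$.
\end{lemma}
\begin{proof}
The first claim follows by summing the steps. By \eqref{eq:cont}, $\eps_n\to0$ and $T_{\lambda_n}x_n\to T^\circ x^*$. Since $T_{\lambda_n}x_n+(x_n-x_{n+1})/\mu_n\in Sx_{n+1}$ and the graph of $S$ is closed, we get $T^\circ x^*\in Sx^*$. Hence \eqref{eq:E} gives $E_i(x_n,T^\circ x_n)\leq\eps_n$ for all $i$. So $T^\circ x_n$ is a witness for $x_n\in\Gamma_k$ whenever $\frac1{k+1}\geq\eps_n$, and the last claim follows.
\end{proof}

\subsection{Lower bounds for Moudafi's algorithm}
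To transfer our examples to the algorithm, we need runs which approach a given point from a given direction. We construct the run first, backwards from its limit, and fit $S$ to it afterwards.

\begin{lemma}\label{lem:run}
Let $\dom T=X$, $z\in X$ and $c\in Tz$, and let $e$ be a unit vector. Put
\[
r_n:=\sup\{\norm{T_{\lambda_n}x-c}\mid\norm{x-z}\leq2t_n\}.
\]
Let $(\sigma_n)_{n\geq n_0}$ be a nonincreasing null sequence in $(0,1]$ with $\sigma_n\geq4r_n$, and put $a_n:=\sum_{i\geq n}\sigma_i\mu_i$. Then there are an operator $S$, which is the gradient of a convex $C^1$ function on $X$ and satisfies $Sz=c$, and a run such that for $n\geq n_0$
\[
\norm{x_n-x_{n+1}}\leq\tfrac54\sigma_n\mu_n,\qquad\norm{x_n-z-a_ne}\leq a_n/4.
\]
In particular, $z\in\Gamma$ and (M3) holds. Moreover, for all $x\in X$ and all unit vectors $e'\perp e$
\begin{equation}\label{eq:free}
F_1(x)\geq\mu_0\,|\ip{T^\circ x-c}{e'}|.
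\end{equation}
\end{lemma}
\begin{proof}
Since $T_{\lambda_n}$ is maximally monotone, the maps
\[
G_nx:=(Id+\mu_nT_{\lambda_n})^{-1}\left(x+\mu_n(c+\sigma_ne)\right)\qquad(n\geq n_0)
\]
are everywhere defined and nonexpansive. Also $\norm{G_nz-z}\leq\mu_n\norm{c+\sigma_ne-T_{\lambda_n}z}\leq2\mu_n$. Hence $x_n:=\lim_{m\to\infty}G_nG_{n+1}\cdots G_mz$ exists and satisfies $\norm{x_n-z}\leq2t_n$ and $x_n=G_nx_{n+1}$. The last equation reads
\begin{equation}\label{eq:back}
x_n+\mu_nT_{\lambda_n}x_n=x_{n+1}+\mu_n(c+\sigma_ne).
\end{equation}
It follows that $\norm{x_n-x_{n+1}-\sigma_n\mu_ne}\leq\sigma_n\mu_n/4$, which gives both estimates. It also shows that $\pi_n:=\ip{x_n-z}{e}$ decreases strictly to $0$.

By linear interpolation, there is thus a continuous nondecreasing $h:\mathbb{R}\to[0,1]$ with $h(0)=0$ and $h(\pi_{n+1})=\sigma_n$ for $n\geq n_0$. Define $Sx:=c+h(\ip{x-z}{e})e$. Then \eqref{eq:back} is Moudafi's recursion for $n\geq n_0$. We complete the run by setting
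\[
x_n:=(Id+\mu_nT_{\lambda_n})^{-1}(x_{n+1}+\mu_nSx_{n+1})\qquad\text{for }n=n_0-1,\dots,0.
\]
Finally, $x':=J^S_{\mu_0}(x+\mu_0T^\circ x)$ satisfies $x'-x=\mu_0(T^\circ x-Sx')$, and $Sx'-c$ is a multiple of $e$. This gives \eqref{eq:free}.
\end{proof}

\begin{theorem}\label{thm:rates}
Fix any parameters satisfying (M1) and (M2), and let $\mathcal{E}$ be either $F_1$ or $\err$.
\begin{enumerate}
\item If $\dom S\subseteq\dom T$ and the slope of $T$ is Lipschitz, then every run satisfying (M3) has $\mathcal{E}(x_n)=o(t_n^{1/3})$.
\item Let $T$ be the map of Lemma \ref{lem:planar} and let $(\eta_n)$ be any null sequence in $(0,1]$. Then there are an operator $S$ and a run, satisfying all hypotheses of Theorem \ref{thm:Mou}, such that $\mathcal{E}(x_n)\geq\eta_nt_n^{1/3}$ for all large $n$.
\item For $\alpha\in(0,1]$ and $2\leq p\leq\infty$, consider all maximally monotone $S,T$ on Hilbert spaces such that $\dom S\subseteq\dom T$ and $T$ is $p$-cyclically monotone with $(\alpha,1)$-H\"older slope. Let $\mathcal{W}_N$ be the supremum of $\mathcal{E}(x_N)$ over all their runs which satisfy (M3) and have $s(x_n)\leq1$ and $\norm{x_n-x_{n+1}}\leq2\mu_n$ for $n\geq N$. Then
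\[
c_1\,\Omega_{p,\alpha}(t_N^\alpha)\leq\mathcal{W}_N\leq c_2\,\Omega_{p,\alpha}(t_N^\alpha)\qquad\text{for }N\geq N_0,
\]
where $c_1,c_2>0$ and $N_0$ depend only on $\alpha$ and the parameter sequences. The lower bound is witnessed by planar instances satisfying all hypotheses of Theorem \ref{thm:Mou}.
\end{enumerate}
\end{theorem}
\begin{proof}
In (1), Lemma \ref{lem:upper} gives $\norm{x_n-x^*}=o(t_n)$, and so $\eps_n=o(t_n^{1/3})$ by Theorem \ref{thm:48}. For a run as in (3), we have $\norm{x_N-x^*}\leq2t_N$ and $s(x^*)\leq1$. If $t_N\leq1$, Theorem \ref{thm:cyc} gives $\eps_N\leq(4+2CC_\alpha)\Omega_{p,\alpha}(t_N^\alpha)$. This tends to $0$ uniformly in $p$, and the upper bound in (3) follows.

By \eqref{eq:Ferr}, it suffices to prove the lower bounds for $F_1$, with an extra factor $1+\mu_0$ in (2). We use Lemma \ref{lem:run} in $\mathbb{R}^2$ with $e:=(1,1)/\sqrt2$ and $e':=(-1,1)/\sqrt2$. Then both coordinates of $x_n-z$ lie in $[\frac25a_n,a_n]$ for $n\geq n_0$.

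For (2), take $z=c=1\in\mathbb{C}$. By \eqref{eq:cont}, $r_n\to0$, so we can choose $n_0$ with $r_n\leq\frac14$ for $n\geq n_0$. Choose $m(n)\geq n$ with $\sum_{i=n}^{m(n)}\mu_i\geq t_n/2$, and put
\[
\sigma_i:=\max\Big\{4\sup_{j\geq i}r_j,\ \sup\{\eta_n\mid m(n)\geq i\}\Big\}\qquad(i\geq n_0).
\]
This is a nonincreasing null sequence in $(0,1]$, and $a_n\geq\eta_nt_n/2$. For large $n$, we have $\arg x_n\geq a_n/3$ and $\big||x_n|-1\big|\leq2a_n$. By Lemma \ref{lem:planar},
\[
Tx_n-1=(i+o(1))(12\arg x_n)^{1/3}.
\]
As $4^{1/3}>\sqrt2$, it follows that $\ip{Tx_n-c}{e'}\geq a_n^{1/3}$ for large $n$. So \eqref{eq:free} gives $F_1(x_n)\geq\mu_0(\eta_nt_n/2)^{1/3}$, which eventually exceeds $(1+\mu_0)\eta_nt_n^{1/3}$.

For (3), let $2t_N\leq1$, take $T$ from Lemma \ref{lem:cycex} with $\delta:=t_N$, and put $z:=0$, $c:=T0$ and $n_0:=N$. Since $s\leq2$ on the unit ball, parts (1) and (3) of Lemma \ref{lem:basic} give
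\[
r_n\leq2(2\lambda_n)^{\alpha/2}+8t_n^{\alpha/(2+\alpha)}\qquad(n\geq N).
\]
The right side is a null sequence which does not depend on $p$ or $N$. So $r_n\leq\frac14$ for all $n\geq N$ once $N$ is large. We can then choose an admissible sequence $(\sigma_n)$ which equals $1$ for $N\leq n\leq m(N)$. Thus $a_N\geq\delta/2$, and $a_n\leq\delta$ for $n\geq N$.

It follows that $x_n\in[0,\delta]^2$ for $n\geq N$, so the run is among those defining $\mathcal{W}_N$. The second coordinate of $x_N$ is at least $\delta/5$. By \eqref{eq:free} and Lemma \ref{lem:cycex},
\[
F_1(x_N)\geq\frac{\mu_0}{\sqrt2}(Tx_N)_2\geq\frac{\mu_0\alpha}{85}\,\Omega_{p,\alpha}(t_N^\alpha).\qedhere
\]
\end{proof}

The same construction shows that, for everywhere defined operators in finite dimension, no assumption weaker than continuity of the slope will do.

\begin{theorem}\label{thm:nec}
Let $\dim X<\infty$ and let $T$ be maximally monotone with $\dom T=X$. Assume (M1) and (M2), with $(\lambda_n)$ nonincreasing. The following are equivalent:
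\begin{enumerate}
\item The slope of $T$ is continuous.
\item For every maximally monotone $S$ and every $k$, each run satisfying (M3) eventually stays in $\Gamma_k$.
\item For every maximally monotone $S$ and every $k$, each run satisfying (M3) visits $\Gamma_k$ infinitely often.
\end{enumerate}
\end{theorem}
\begin{proof}
By compactness and Lemma \ref{lem:upper}, (1) implies (2), and clearly (2) implies (3).

Suppose that (1) fails. The operator $T$ is locally bounded and has a closed graph, so it would be continuous if it were single-valued. Hence there are a point $z$, a unit vector $e$ and $b>0$ such that $c+be\in Tz$, where $c:=T^\circ z$. As $(\lambda_n)$ is nonincreasing, $t_n/\lambda_n\leq\sum_{i\geq n}\mu_i/\lambda_i\to0$. Therefore
\[
r_n\leq2t_n/\lambda_n+\norm{T_{\lambda_n}z-c}\to0,
\]
and Lemma \ref{lem:run} provides an operator $S$ and a run satisfying (M3). For $n\geq n_0$ and $w\in Tx_n$, monotonicity gives
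\[
\tfrac54a_n\norm{w-c}\geq\ip{w-c}{x_n-z}\geq b\ip{e}{x_n-z}\geq\tfrac34a_nb.
\]
Thus $\operatorname{dist}(c,Tx_n)\geq3b/5$.

If (3) held, there would be indices $n_k\to\infty$ and witnesses $y_k$ for $x_{n_k}\in\Gamma_k$. The points $x_k':=J^S_{\mu_0}(x_{n_k}+\mu_0y_k)$ would tend to $z$. By the continuity of $S$,
\[
y_k=Sx_k'+(x_k'-x_{n_k})/\mu_0\to c.
\]
This contradicts $\operatorname{dist}(y_k,Tx_{n_k})\leq\frac1{k+1}$.
\end{proof}

\end{document}
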